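\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\KL}{\mathcal{K}_L}
\newcommand{\kT}{k_{\mathcal{T}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
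\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp Conditional MSE Bounds for Kernel Based Reconstruction of Generalized Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression with a product kernel reconstructs a generalized graph signal from asynchronous noisy samples. For a Lipschitz time kernel on a $D$-dimensional domain and $M_0$ random samples per vertex, Jian, Tay and Eldar bounded the conditional mean-squared error at an unobserved vertex by a graph term plus $O(M_0^{-1/(3D+1)})$, with a failure probability of the same order. We determine the optimal form of this bound. The worst-case remainder is $(C^\star+o(1))M_0^{-1/(D+1)}$, where $C^\star$ has a closed form and is attained by one explicit kernel. The worst-case probability of exceeding it by a small fixed fraction is $\exp(-\Theta(M_0^{1/(D+1)}))$. These results come from matching finite-sample bounds that have absolute constants and hold for every graph, compact metric domain and sampling distribution. For synchronous samples, we compute the worst case exactly at every sample size. We also find the optimal rate of convergence of the posterior covariance in trace norm.
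\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} taken across a network are usually correlated along its edges, and graph signal processing uses this correlation to filter and interpolate them \cite{Shuman}. In generalized graph signal processing (GGSP), every vertex carries an element of a Hilbert space, such as a function of continuous time \cite{JiTay}. Different vertices can then be sampled at different instants.

Kernel methods for recovering scalar graph signals were developed in \cite{Romero}. Jian, Tay and Eldar \cite{JTE} extended them to GGSP by applying kernel ridge regression (KRR) with the product of a graph kernel and a time kernel. Under a Gaussian prior, they studied the conditional mean-squared error (MSE) of this estimator, called KRR-GGSP, at a vertex without samples, when every other vertex has $M_0$ uniform random samples. They showed that the posterior covariance converges in trace norm, without giving a rate \cite[Theorem~2]{JTE}. For Lipschitz time kernels on a compact subset of $\R^D$, they bounded the pointwise conditional MSE by a graph term plus $O(M_0^{-1/(3D+1)})$ \cite[Theorem~3]{JTE}. If $n$ neighbors are used, this bound holds with probability at least $(1-O(M_0^{-1/(3D+1)}))^{n}$.

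More is known for a scalar Gaussian process (GP), that is, for a single vertex. The paper \cite{Koepernik} proves consistency on metric spaces. The works \cite{Shekhar,Lederer19,Lederer21} bound the posterior variance by counting the samples near the test point. For an $L$-Lipschitz kernel, noise variance $\sigma^2$ and $N_\delta$ samples within distance $\delta$, the bound of Lederer, Umlauft and Hirche \cite{Lederer19,Lederer21} is $4L\delta+\sigma^2/N_\delta$ to leading order. An upper bound of order $M_0^{-1/(D+1)}$ for one vertex is therefore due to them. For product kernels, \cite{Chai} bounds the learning curves of two correlated tasks. Ashton and Sollich \cite{Ashton} identify the limiting error of a task without data. They also derive approximate learning curves, in which fractional powers of the task covariance matrix appear.

None of these works determines how large the error can be under the Lipschitz hypothesis. Questions of this type are studied in robust filtering and kriging, where one looks for a least favorable covariance in a given class \cite{Kassam,Wiens}, and in minimax linear estimation \cite{Sacks,Donoho}. We take the same saddle-point approach. We show that the least favorable Lipschitz prior is a Brownian motion indexed by the distance to the test point, and that it is least favorable for all eigenvectors of the graph kernel at once. Its error is given by the characteristic function of a Krein string \cite{KacKrein,Kasahara}. To our knowledge, this extremal kernel and the resulting sharp bounds are new even for one vertex.

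This paper establishes four results.
\begin{enumerate}
\item For arbitrary synchronous sample locations, we compute the exact worst-case remainder over all $L$-Lipschitz time kernels (Theorem~\ref{thm:exact}).
\item For asynchronous random samples from any distribution, we prove finite-sample upper and lower bounds whose ratio tends to one as the samples accumulate at the test point (Theorem~\ref{thm:general}).
\item Under the hypotheses of \cite[Theorem~3]{JTE}, we obtain the optimal exponent, the optimal leading constant, and the optimal order of dependence on the confidence level (Theorem~\ref{thm:sharp}).
\item For Lipschitz kernels, we supply the optimal rate in \cite[Theorem~2]{JTE} (Theorem~\ref{thm:trace}).
\end{enumerate}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:least} constructs the least favorable kernel and treats synchronous samples. Section~\ref{sec:random} treats random samples, Section~\ref{sec:examples} gives examples and comparisons, and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the appendices.

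\emph{Notations.} Finite-dimensional vectors and matrices are bold, $\be_v$ is a standard basis vector, and $\otimes$ is the tensor product of Hilbert spaces. The space $H^1[0,\Delta]$ consists of the absolutely continuous functions with square-integrable derivative. For a measure $F$ on $[0,\infty)$, we write $F(x)=F([0,x])$. The relation $A\lesssim B$ means that $A$ is at most a constant multiple of $B$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

\section{Problem Formulation}\label{sec:problem}

Let $G$ be a graph with finite vertex set $\calV$, and let $\calT$ be the time domain. As in \cite{JTE}, the signal $f$ is a zero-mean GP on $\calV\times\calT$ with
\[
\cov(f(u,s),f(v,t))=k_G(u,v)\,\kT(s,t).
\]
On a set $\calU\subset\calV$ of $n$ vertices, we observe
\[
y_{v,i}=f(v,t_{v,i})+\epsilon_{v,i},\qquad v\in\calU,\quad i=1,\dots,M_0 .
\]
The noise terms are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The signal, the noise and the sample locations are mutually independent. We write $\by$ for the observations together with their locations. The KRR-GGSP estimate of $f(v_0,t_0)$ with ridge parameter $\sigma^2$ is the posterior mean. Its conditional MSE is $\var(f(v_0,t_0)\mid\by)$, which depends on $\by$ only through the locations.

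Define
\[
\bK=(k_G(u,v))_{u,v\in\calU},\quad \bk=(k_G(v_0,v))_{v\in\calU},\quad
\ba=\bK^{-1}\bk,\quad l=k_G(v_0,v_0)-\bk\T\bK^{-1}\bk .
\]
The following assumption is in force throughout.

\begin{Assumption}
The domain $(\calT,\rho)$ is a compact metric space of diameter $\Delta>0$. The kernel $k_G$ is positive definite and $\bk\neq\mathbf 0$. For a given $L>0$, the time kernel lies in the class $\KL$ of symmetric positive semi-definite kernels with
\[
|\kT(s,t)-\kT(s',t)|\le L\rho(s,s')\qquad\text{for all }s,s',t\in\calT .
\]
\end{Assumption}

Let $\bar f(t)=\sum_{v\in\calU}a_vf(v,t)$. Since $\bK\ba=\bk$, the process $f(v_0,\cdot)-\bar f$ is uncorrelated with the restriction of $f$ to $\calU\times\calT$, and hence independent of it. Its covariance is $l\kT$. This gives the standard decomposition (cf.\ \cite{Ashton})
\begin{equation}\label{eq:split}
\cov(f(v_0,s),f(v_0,t)\mid\by)=l\kT(s,t)+\cov(\bar f(s),\bar f(t)\mid\by).
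\end{equation}
The quantity to be bounded is thus the \emph{excess MSE}
\begin{equation}\label{eq:excess}
\eta(t):=\var(f(v_0,t)\mid\by)-l\kT(t,t)=\var(\bar f(t)\mid\by)\ge0 .
\end{equation}
In the excluded case $\bk=\mathbf 0$, it vanishes.

The sampling scheme of \cite{JTE} has $\calU=\calV\setminus\{v_0\}$. Discarding observations cannot reduce a posterior variance, so our upper bounds for a smaller set $\calU$ also apply to that scheme. When $\calU$ is the $d$-hop neighborhood of $v_0$, the term $l\kT(t_0,t_0)$ is the graph term $\kT(t_0,t_0)l(v_0,d)$ of \cite[Theorem~3]{JTE}. We also allow $v_0\in\calU$, in which case $\ba=\be_{v_0}$ and $l=0$.

\section{The Least Favorable Kernel in GGSP}\label{sec:least}

This section introduces the extremal kernel and the quantity that measures its error.

\subsection{Construction}

Fix $t_0\in\calT$ and let $r(t)=\rho(t,t_0)$. For $b>0$, define
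\begin{equation}\label{eq:kstar}
k^\star_b(s,t)=b+\tfrac12L\Delta-L\,|r(s)-r(t)| .
\end{equation}
This kernel lies in $\KL$. Under it, the increments of a scalar process from $t_0$ have the Brownian covariance $2L\min\{r(s),r(t)\}$. For every other kernel in $\KL$, the covariance of the increments is entrywise no larger (Lemma~\ref{lem:compare}).

An entrywise comparison controls the error of a linear estimator only when its weights have one sign, and on a graph the vertex weights can have both signs. We therefore work in an eigenbasis of $\bK$, where each component of the optimal weights turns out to have constant sign. Let $0<\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $\bK$, let $\bu_1,\dots,\bu_n$ be corresponding orthonormal eigenvectors, and put $\alpha_j=\bu_j\T\ba$.

For a probability measure $F$ on $[0,\Delta]$ and $z>0$, define $h_F(z)$ by
\begin{equation}\label{eq:string}
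\frac1{h_F(z)}=\min\Big\{\int_0^\Delta g'(x)^2\ud x+z\int g^2\ud F\ :\ g\in H^1[0,\Delta],\ g(0)=1\Big\}.
\end{equation}
This is the characteristic function of the string with mass distribution $F$ \cite{KacKrein}. Our bounds are stated in terms of
\begin{equation}\label{eq:W}
W(F)=2L\sum_{j=1}^n\alpha_j^2\kappa_j\,h_F(z_j),\qquad z_j=\frac{2L\kappa_jM_0}{\sigma^2}.
\end{equation}

\subsection{Synchronous Samples}

\begin{Theorem}\label{thm:exact}
Let $t_1,\dots,t_{M_0}\in\calT$ be arbitrary, and suppose that $t_{v,i}=t_i$ for all $v\in\calU$. Let $\hat F$ be the empirical distribution of $r(t_1),\dots,r(t_{M_0})$. Then
\[
\sup_{\kT\in\KL}\eta(t_0)=W(\hat F),
\]
and the supremum is approached by $\kT=k_b^\star$ as $b\to\infty$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

No smaller bound on $\eta(t_0)$ can therefore be expressed in terms of $L$, $\sigma$, $k_G$ and the sample locations.

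\begin{Example}
Take $\calU=\{v_0\}$ and $\bK=1$, and order the distances as $r_1\le\dots\le r_{M_0}$. Then $1/W(\hat F)$ is the minimum of $(2L)^{-1}\int g'^2+\sigma^{-2}\sum_ig(r_i)^2$ subject to $g(0)=1$. The minimizer is piecewise linear. We eliminate $g(r_{M_0}),\dots,g(r_1)$ in turn, using $\min_y\{(x-y)^2/A+y^2/B\}=x^2/(A+B)$. This gives the continued fraction
\[
P_{M_0}=\sigma^2,\qquad \frac1{P_i}=\frac1{\sigma^2}+\frac1{2L(r_{i+1}-r_i)+P_{i+1}},\qquad W(\hat F)=2Lr_1+P_1 .
\]
On a general graph, one runs this recursion with $L\kappa_j$ in place of $L$ and adds the results with weights $\alpha_j^2$.
\end{Example}

\section{Conditional MSE of KRR-GGSP under Random Sampling}\label{sec:random}

We now let the $nM_0$ locations $t_{v,i}$ be independent with a common Borel distribution $\tau$ on $\calT$. All probabilities in this section refer to these locations. Let $F$ be the distribution of $r(t)$ under $\tau$, and define the \emph{effective sample size}
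\begin{equation}\label{eq:m}
m=\frac{\sigma^2}{2L\kappa_n\,h_F(z_1)} .
\end{equation}
If $t_0$ is in the support of $\tau$, then $m\to\infty$ and $W(F)\to0$ as $M_0\to\infty$, by Lemma~\ref{lem:string}(iv). We write $k^\star$ for $k_b^\star$ with $b=\sigma^2/\kappa_n$. This kernel depends on neither $M_0$ nor $\tau$.

\begin{Theorem}\label{thm:general}
Let $1\le q\le m/16$.
\begin{enumerate}
\item[(i)] For every $\kT\in\KL$, with probability at least $1-6e^{-q}-ne^{-m/16}$,
\[
\eta(t_0)\le\big(1+9\sqrt{q/m}\big)^2\,W(F).
\]
\item[(ii)] For $\kT=k^\star$, with probability at least $1-2e^{-q}$,
\[
\eta(t_0)\ge\big(1-2\sqrt{q/m}\big)\,W(F).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The proof of (i) exhibits a linear estimator that meets the bound and uses no information on $\kT$ other than $L$. Since the posterior mean minimizes the MSE, (ii) shows that no estimator has a better worst-case excess to leading order, even if it knows $\kT$.

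When $F$ behaves like a power near zero, $W(F)$ has an explicit asymptotic form. For real $D>0$ and $\theta>0$, put
\begin{equation}\label{eq:gamma}
\nu=\frac1{D+1},\qquad \gamma_D=\frac{\Gamma(1+\nu)}{\Gamma(1-\nu)}\big(\nu(1-\nu)\big)^{-\nu},
\end{equation}
\begin{equation}\label{eq:Cstar}
C^\star=\gamma_D\,(2L)^{1-\nu}\Big(\frac{\sigma^2}{\theta}\Big)^{\nu}\,\bk\T\bK^{-1-\nu}\bk .
\end{equation}

\begin{Corollary}\label{cor:as}
Suppose that $F(x)/x^D\to\theta$ as $x\downarrow0$. For every $\kT\in\KL$, almost surely,
\[
\limsup_{M_0\to\infty}M_0^{\nu}\,\eta(t_0)\le C^\star .
\]
For $\kT=k^\star$, we have $M_0^\nu\eta(t_0)\to C^\star$ almost surely.
\end{Corollary}
\begin{proof}
We have $\sum_j\alpha_j^2\kappa_j^{1-\nu}=\bk\T\bK^{-1-\nu}\bk$. Hence Lemma~\ref{lem:power} gives $M_0^\nu W(F)\to C^\star$ and $m\asymp M_0^\nu$. Apply Theorem~\ref{thm:general} with $q=2\log M_0$, and then the Borel--Cantelli lemma.
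\end{proof}

The next theorem is the sharp version of \cite[Theorem~3]{JTE}.

\begin{Theorem}\label{thm:sharp}
Let $\calT\subset\R^D$ be compact, with the Euclidean metric and the uniform distribution $\tau$. Suppose that $\calT$ contains the ball of radius $r_0>0$ around $t_0$. Let $\theta$ be the volume of the unit ball divided by the volume of $\calT$. There are $c_1,C_1>0$, depending only on $D,\theta,r_0,L,\sigma,\kappa_1$ and $\kappa_n$, such that (i) and (ii) hold for $1\le q\le c_1M_0^\nu$.
\begin{enumerate}
\item[(i)] For every $\kT\in\KL$, with probability at least $1-(n+6)e^{-q}$,
\[
0\le\var(f(v_0,t_0)\mid\by)-l\kT(t_0,t_0)\le\Big(1+C_1\sqrt{qM_0^{-\nu}}\Big)\,C^\star M_0^{-\frac1{D+1}} .
\]
\item[(ii)] For $\kT=k^\star$, with probability at least $1-2e^{-q}$,
\[
\eta(t_0)\ge\Big(1-C_1\sqrt{qM_0^{-\nu}}\Big)\,C^\star M_0^{-\frac1{D+1}} .
\]
\item[(iii)] There is $c_2>0$, which may also depend on $\bK$ and $\bk$, such that for $\kT=k^\star$ and $2\le q\le c_2M_0^\nu$, with probability at least $e^{-q}$,
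\[
\eta(t_0)\ge\Big(1+c_2\sqrt{qM_0^{-\nu}}\Big)\,C^\star M_0^{-\frac1{D+1}} .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By (ii), neither the exponent nor $C^\star$ can be improved. By (iii), the deviation term in (i) has the right order. Taking $q$ proportional to $M_0^\nu$ shows that, for every small fixed $\delta>0$, the worst-case probability of $\eta(t_0)>(1+\delta)C^\star M_0^{-\nu}$ is $\exp(-\Theta(M_0^\nu))$.

We finally consider the error over a Borel set $\calT_0\subset\calT$. Let $\bC_{\by}$ be the posterior covariance operator of $f(v_0,\cdot)$ on $L^2(\calT_0,\tau)$, and let $\bC_\infty$ be the integral operator with kernel $l\kT$. For $\calU=\calV\setminus\{v_0\}$, the latter is the limit in \cite[Theorem~2]{JTE}.

\begin{Theorem}\label{thm:trace}
Let $\calT\subset\R^D$ be compact and of positive volume, with the Euclidean metric and the uniform distribution $\tau$. If $\tau(\calT_0)>0$, then
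\[
\sup_{\kT\in\KL}\E\,\|\bC_{\by}-\bC_\infty\|_{\mathrm{tr}}\asymp M_0^{-\frac1{D+1}},
\]
with constants independent of $M_0$. The lower bound holds for the stationary kernel $\exp(-L\|s-t\|_2)$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\section{Examples and Comparisons}\label{sec:examples}

\subsection{Time Series}

Let $\calT=[0,1]$ with uniform sampling, and let $0<t_0<1$. Then $\gamma_1=1$ and $\theta=2$, so the worst-case excess MSE is asymptotic to
\[
\sigma\sqrt{L/M_0}\ \bk\T\bK^{-3/2}\bk .
\]
The remainder in \cite{JTE} has order $M_0^{-1/4}$. For one vertex with $\bK=1$, minimizing the leading term $4L\delta+\sigma^2/(2M_0\delta)$ of \cite{Lederer19,Lederer21} over $\delta$ gives $2\sqrt2$ times the optimal value.

\subsection{Large Graphs}

The numbers $\kappa_1$ and $\kappa_n$ lie between the extreme eigenvalues of the full graph kernel matrix. Suppose that these stay in a fixed compact subset of $(0,\infty)$. Then the constants $c_1$ and $C_1$ do not depend on the graph, and Theorem~\ref{thm:sharp}(i) gives high confidence once $M_0$ is of order $(\log n)^{D+1}$. The probability in \cite[Theorem~3]{JTE} is close to one only when $M_0$ is at least of order $n^{3D+1}$.

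\subsection{Other Domains and Kernels}

Corollary~\ref{cor:as} covers cases outside the hypotheses of \cite[Theorem~3]{JTE}. At a boundary point of a smooth domain, $\theta$ is halved and $C^\star$ grows by the factor $2^\nu$. Kernels on a subset of $\R^D$ that are H\"older continuous of order $\beta\in(0,1]$ are Lipschitz for $\rho(s,t)=\|s-t\|_2^\beta$. At an interior point, their worst-case rate is therefore $M_0^{-\beta/(D+\beta)}$, and the optimal constant is \eqref{eq:Cstar} with $D/\beta$ in place of $D$.

\section{Conclusion}\label{sec:conclusion}

We found the least favorable Lipschitz time kernel for KRR-GGSP. It gives the exact worst-case excess MSE for synchronous samples, and asymptotically matching bounds for asynchronous random samples. Under uniform sampling, this settles the exponent, the leading constant and the order of the confidence term in the pointwise bound of \cite{JTE}.

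Optimality here refers to the whole Lipschitz class, and a particular smooth kernel can converge faster. For the integrated error we determined the optimal rate, but not the optimal constant.

\appendices

\section{Preliminaries: Variational Bounds}\label{app:var}

Let $\phi:\calT\to\calH$ be a feature map into a separable Hilbert space, so that $\kT(s,t)=\langle\phi(s),\phi(t)\rangle$. Such a map exists and is continuous, because $\kT$ is continuous and $\calT$ is compact. Put $\psi(t)=\phi(t)-\phi(t_0)$. For fixed sample locations, define a norm $Q$ on arrays $\bc=(c_{v,i})$ by
\[
Q(\bc)^2=\sigma^2\sum_{v,i}c_{v,i}^2+\Big\|\sum_{v,i}c_{v,i}\,\bK^{1/2}\be_v\otimes\psi(t_{v,i})\Big\|^2 .
\]
Since $\|\bK\|=\kappa_n$,
\begin{equation}\label{eq:Qcrude}
Q(\bc)^2\le\sum_v\Big(\sigma^2\sum_ic_{v,i}^2+\kappa_n\Big\|\sum_ic_{v,i}\psi(t_{v,i})\Big\|^2\Big).
\end{equation}
The first lemma records the usual primal and dual bounds on a posterior variance.

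\begin{Lemma}\label{lem:var}
The following hold for arbitrary sample locations.
\begin{enumerate}
\item[(i)] If $\sum_ic_{v,i}=a_v$ for all $v\in\calU$, then $\eta(t_0)\le Q(\bc)^2$.
\item[(ii)] Let $\xi_1,\dots,\xi_n\in\calH$ and $\bm\omega(t)=\sum_j\langle\xi_j,\phi(t)\rangle\bu_j$. Then
\[
\eta(t_0)\ge2\ba\T\bm\omega(t_0)-\sum_j\frac{\|\xi_j\|^2}{\kappa_j}-\frac1{\sigma^2}\sum_{v,i}\omega_v(t_{v,i})^2 .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
By \eqref{eq:excess} and Gaussianity, $\eta(t_0)$ is the least MSE of a linear estimator $\sum c_{v,i}y_{v,i}$ of $\bar f(t_0)$. That is,
\[
\eta(t_0)=\min_{\bc}\Big\{\sigma^2\sum_{v,i}c_{v,i}^2+\|S(\bc)\|^2\Big\},\qquad
S(\bc)=\bK^{1/2}\ba\otimes\phi(t_0)-\sum_{v,i}c_{v,i}\bK^{1/2}\be_v\otimes\phi(t_{v,i}).
\]
Under the constraint in (i), the expression in braces equals $Q(\bc)^2$.

For (ii), let $\Xi=\sum_j\kappa_j^{-1/2}\bu_j\otimes\xi_j$. Then $\langle\Xi,\bK^{1/2}\be_v\otimes\phi(t)\rangle=\omega_v(t)$ and $\|\Xi\|^2=\sum_j\|\xi_j\|^2/\kappa_j$. Now use $\|S\|^2\ge2\langle S,\Xi\rangle-\|\Xi\|^2$, and apply $\sigma^2c^2-2c\omega\ge-\omega^2/\sigma^2$ to each sample.
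\end{proof}

\begin{Lemma}\label{lem:compare}
For every $\kT\in\KL$ and $s,t\in\calT$,
\begin{equation}\label{eq:min}
\langle\psi(s),\psi(t)\rangle\le2L\min\{r(s),r(t)\}.
\end{equation}
Moreover, $k_b^\star\in\KL$, and it has a feature map $\phi$ with the following property. For each $g\in H^1[0,\Delta]$ with $0\le g\le1$, there is $\xi$ such that
\begin{equation}\label{eq:xi}
\langle\xi,\phi(t)\rangle=g(r(t))\ \text{ for all }t,\qquad \|\xi\|^2\le\frac1b+\frac1{2L}\int_0^\Delta g'^2 .
\end{equation}
\end{Lemma}
\begin{proof}
The left side of \eqref{eq:min} equals $[\kT(s,t)-\kT(t_0,t)]-[\kT(s,t_0)-\kT(t_0,t_0)]$, which is at most $2Lr(s)$. By symmetry, it is also at most $2Lr(t)$.

The kernel $k_b^\star$ satisfies the Lipschitz condition because $r$ is $1$-Lipschitz. We have
\[
\int_0^\Delta\sgn(r(s)-x)\sgn(r(t)-x)\ud x=\Delta-2|r(s)-r(t)| .
\]
Hence $\phi(t)=\big(\sqrt b,\ \sqrt{L/2}\,\sgn(r(t)-\cdot)\big)\in\R\oplus L^2[0,\Delta]$ is a feature map for $k_b^\star$, which is therefore positive semi-definite. Finally,
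\[
g(y)=\frac{g(0)+g(\Delta)}2+\frac12\int_0^\Delta\sgn(y-x)g'(x)\ud x ,
\]
so \eqref{eq:xi} holds with $\xi=\big((g(0)+g(\Delta))/(2\sqrt b),\ g'/\sqrt{2L}\big)$.
\end{proof}

\section{Preliminaries: Strings}\label{app:string}

The facts in this appendix belong to the classical theory of strings \cite{KacKrein}. In particular, the asymptotic formula in Lemma~\ref{lem:power} is due to Kasahara \cite{Kasahara}. We give direct proofs of the forms that we need.

\begin{Lemma}\label{lem:string}
Problem \eqref{eq:string} has a unique minimizer $g$, and $h=h_F(z)$ is finite and positive. Let $p=zhg$.
\begin{enumerate}
\item[(i)] We have $0\le g\le1$, and $-1/h\le g'\le0$ almost everywhere.
\item[(ii)] We have $0\le p\le zh$, $\int p\ud F=1$ and $\int xp(x)\ud F(x)\le h$.
\item[(iii)] We have $z^{-1}\int p^2\ud F+\iint\min\{x,y\}\,p(x)p(y)\ud F(x)\ud F(y)=h$.
\item[(iv)] The function $h_F$ is nonincreasing, and $h_F(z)\le x+1/(zF(x))$ whenever $F(x)>0$.
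\end{enumerate}
\end{Lemma}
\begin{proof}
On the closed affine subspace $\{g(0)=1\}$, the functional is continuous, strictly convex and coercive. It thus has a unique minimizer. The minimum is positive, since $\int g'^2=0$ forces $g\equiv1$. Clipping $g$ to $[0,1]$ does not increase the functional, so $0\le g\le1$.

For $\chi\in H^1[0,\Delta]$, the first-order condition in the direction $\chi-\chi(0)g$ reads
\[
\int_0^\Delta g'\chi'+z\int g\chi\ud F=\chi(0)/h .
\]
Taking $\chi\equiv1$ gives $\int p\ud F=1$. Taking all $\chi$ with $\chi(0)=0$ and using Fubini's theorem gives
\[
T(x):=\int_{(x,\Delta]}p\ud F=-hg'(x)\quad\text{for almost every }x.
\]
As $0\le T\le1$, this proves (i). It also gives $\int xp\ud F=\int_0^\Delta T=h(1-g(\Delta))\le h$, which completes (ii). The double integral in (iii) equals $\int_0^\Delta T^2$. The left side of (iii) is therefore $h^2(z\int g^2\ud F+\int g'^2)=h$.

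Monotonicity of $h_F$ is clear from \eqref{eq:string}. For $y\le x$, we have $1\le g(y)+\sqrt x\,\|g'\|_{L^2}$. Averaging over $y\in[0,x]$ with respect to $F$ gives $1\le F(x)^{-1/2}\|g\|_{L^2(F)}+\sqrt x\,\|g'\|_{L^2}$. The Cauchy--Schwarz inequality now yields $1\le(x+1/(zF(x)))/h$.
\end{proof}

\begin{Lemma}\label{lem:power}
If $F(x)/x^D\to\theta>0$ as $x\downarrow0$, then $h_F(z)=(1+o(1))\gamma_D(\theta z)^{-\nu}$ as $z\to\infty$. If $F(x)=\theta x^D$ on $[0,r_0]\subset[0,\Delta]$, then the term $o(1)$ is $O(z^{-\nu})$, with constants depending only on $D$, $\theta$ and $r_0$.
\end{Lemma}
\begin{proof}
Let $\mathsf K_\nu$ be the modified Bessel function of the second kind. Let $\Phi_1(x)$ be the multiple of $\sqrt x\,\mathsf K_\nu(2\nu\sqrt D\,x^{1/(2\nu)})$ with $\Phi_1(0)=1$. By Bessel's equation, $\Phi_1''=Dx^{D-1}\Phi_1$. This function is positive and convex, and it decreases to zero faster than any power. For $0<\nu<1$ and $y\downarrow0$, we have \cite[Chapter~10]{NIST}
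\[
2\mathsf K_\nu(y)=\Gamma(\nu)(y/2)^{-\nu}+\Gamma(-\nu)(y/2)^{\nu}+O(y^{2-\nu}).
\]
Since $\nu^2D=\nu(1-\nu)$, it follows that $\Phi_1'(0)=(\nu^2D)^\nu\,\Gamma(-\nu)/\Gamma(\nu)=-1/\gamma_D$.

For $\vartheta>0$, put $\Phi(x)=\Phi_1((\vartheta z)^\nu x)$ and $H_\vartheta=\gamma_D(\vartheta z)^{-\nu}$. Then $\Phi''=z\vartheta Dx^{D-1}\Phi$, and integration by parts gives
\begin{equation}\label{eq:energy}
\int_0^\infty\Phi'^2+z\vartheta\int_0^\infty\Phi^2\ud(x^D)=-\Phi'(0)=1/H_\vartheta .
\end{equation}
Suppose that $\theta_-x^D\le F(x)\le\theta_+x^D$ on $[0,r_0]$, where $\theta_->0$. For every continuous, nonnegative and nonincreasing $\chi$, integration by parts shows that
\begin{equation}\label{eq:order}
\theta_-\int_0^{r_0}\chi\ud(x^D)\le\int_{[0,r_0]}\chi\ud F\le\theta_+\int_0^{r_0}\chi\ud(x^D).
\end{equation}

First take $\vartheta=\theta_+$, and use $(\Phi-\Phi(r_0))_+/(1-\Phi(r_0))$ as a test function in \eqref{eq:string}. By \eqref{eq:energy} and \eqref{eq:order},
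\[
h_F(z)\ge(1-\Phi(r_0))^2H_{\theta_+}=(1-O(z^{-\nu}))H_{\theta_+}.
\]
Next take $\vartheta=\theta_-$, and let $g$ be the minimizer in \eqref{eq:string}. Convexity gives $|\Phi'(r_0)|\le1/r_0$, so
\[
\int_0^{r_0}g'\Phi'+z\theta_-\int_0^{r_0}g\Phi\ud(x^D)=g(r_0)\Phi'(r_0)-\Phi'(0)\ge\frac1{H_{\theta_-}}-\frac1{r_0}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:energy}, and \eqref{eq:order} with $\chi=g^2$, the left side is at most $(h_F(z)H_{\theta_-})^{-1/2}$. Once $H_{\theta_-}<r_0$, we obtain
\[
h_F(z)\le(1-H_{\theta_-}/r_0)^{-2}H_{\theta_-}=(1+O(z^{-\nu}))H_{\theta_-}.
\]
The second claim is the case $\theta_\pm=\theta$. The first follows because $\theta_\pm$ can be taken arbitrarily close to $\theta$ by decreasing $r_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We need two lemmas, which also serve for random samples. Let $\mu$ be any Borel probability measure on $\calT$, and let $F$ be its image under $r$. Let $h_j$, $g_j$ and $p_j$ be the objects of Lemma~\ref{lem:string} for $z=z_j$, and define $m$ by \eqref{eq:m}. Put $V_j=2L\kappa_jh_j$ and $W=W(F)$. Since $h_j\le h_1$,
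\begin{equation}\label{eq:V}
W=\sum_j\alpha_j^2V_j,\qquad \frac{p_j}{M_0}=\frac{V_jg_j}{\sigma^2},\qquad V_j\le2L\kappa_nh_j\le\frac{\sigma^2}m .
\end{equation}

\begin{Lemma}\label{lem:weights}
Let $\zeta\ge1$, and let $\tilde p_j$ satisfy $0\le\tilde p_j\le\zeta p_j$ and $\int\tilde p_j\ud F=1$ for each $j$. Define $\bw(x)=M_0^{-1}\sum_j\alpha_j\tilde p_j(x)\bu_j$. Then $M_0\int\bw\ud F=\ba$, and for every $\kT\in\KL$,
\begin{gather}
\sigma^2M_0\int\|\bw\|^2\ud F+\Big\|M_0\int\bK^{1/2}\bw(r(t))\otimes\psi(t)\ud\mu(t)\Big\|^2\le\zeta^2W,\label{eq:w1}\\
\sigma^2\sup_x\|\bw(x)\|^2\le\frac{\zeta^2W}m,\qquad
2L\kappa_nM_0\int x\|\bw(x)\|^2\ud F(x)\le\frac{\zeta^2W}m .\label{eq:w2}
\end{gather}
\end{Lemma}
\begin{proof}
The identity follows from $\ba=\sum_j\alpha_j\bu_j$. By orthonormality of the $\bu_j$, the left side of \eqref{eq:w1} is
\[
\sum_j\alpha_j^2\kappa_j\Big(\frac{2L}{z_j}\int\tilde p_j^2\ud F+\iint\tilde p_j(r(s))\,\tilde p_j(r(t))\,\langle\psi(s),\psi(t)\rangle\ud\mu(s)\ud\mu(t)\Big).
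\]
Because $\tilde p_j\ge0$, we may apply \eqref{eq:min} under the double integral. We then use $\tilde p_j\le\zeta p_j$ and Lemma~\ref{lem:string}(iii) to bound the bracket by $2L\zeta^2h_j$. This proves \eqref{eq:w1}.

By \eqref{eq:V}, $\tilde p_j/M_0\le\zeta V_j/\sigma^2$. Together with Lemma~\ref{lem:string}(ii), this bounds the two quantities in \eqref{eq:w2} by
\[
\zeta^2\sum_j\alpha_j^2V_j\,\frac{V_j}{\sigma^2}\qquad\text{and}\qquad\zeta^2\sum_j\alpha_j^2V_j\,\frac{2L\kappa_nh_j}{\sigma^2},
\]
respectively. Both are at most $\zeta^2W/m$ by \eqref{eq:V}.
\end{proof}

We write $\bw^\circ$ for the function $\bw$ obtained with $\tilde p_j=p_j$ and $\zeta=1$.

\begin{Lemma}\label{lem:lower}
For $\kT=k_b^\star$ and arbitrary sample locations,
\[
\eta(t_0)\ge\Big(1-\frac{2Lh_1}b\Big)W-\sigma^2\Big(\sum_{v,i}w_v^\circ(r(t_{v,i}))^2-M_0\int\|\bw^\circ\|^2\ud F\Big).
\]
\end{Lemma}
\begin{proof}
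In Lemma~\ref{lem:var}(ii), let $\xi_j$ be $\alpha_jV_j$ times the vector that \eqref{eq:xi} provides for $g_j$. By \eqref{eq:V}, $\bm\omega(t)=\sigma^2\bw^\circ(r(t))$ and $\ba\T\bm\omega(t_0)=W$. Moreover,
\begin{align*}
\sum_j\frac{\|\xi_j\|^2}{\kappa_j}+\sigma^2M_0\int\|\bw^\circ\|^2\ud F
&\le\sum_j\alpha_j^2V_j^2\Big[\frac1{b\kappa_j}+\frac1{2L\kappa_j}\Big(\int_0^\Delta g_j'^2+z_j\int g_j^2\ud F\Big)\Big]\\
&=\sum_j\alpha_j^2V_j\Big(\frac{2Lh_j}b+1\Big)\le\Big(1+\frac{2Lh_1}b\Big)W .
\end{align*}
Substituting into Lemma~\ref{lem:var}(ii) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mu$ be the empirical distribution of $t_1,\dots,t_{M_0}$, so that $F=\hat F$. Put $c_{v,i}=w^\circ_v(r(t_i))$. By Lemma~\ref{lem:weights}, $\sum_ic_{v,i}=a_v$. Also, $Q(\bc)^2$ is the left side of \eqref{eq:w1}. Lemma~\ref{lem:var}(i) thus gives $\eta(t_0)\le W$ for every $\kT\in\KL$.

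For these locations, the last bracket in Lemma~\ref{lem:lower} vanishes. Hence $\eta(t_0)\ge(1-2Lh_1/b)W$ for $\kT=k_b^\star$, and we let $b\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We use Bernstein's inequality in a separable Hilbert space, which follows from \cite[Theorem~3.4]{Pinelis}. Let $Z_i$ be independent and centered, with $\|Z_i\|\le B$ and $\sum_i\E\|Z_i\|^2\le s^2$. Then $\mathbb P(\|\sum_iZ_i\|\ge x)\le2\exp(-x^2/(2s^2+2Bx/3))$. In particular, with probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_iZ_i\Big\|\le s\sqrt{2q}+\tfrac23Bq .
\end{equation}

We keep the notation of Appendix~\ref{app:exact}, now with $\mu=\tau$. Put $R_{v,i}=r(t_{v,i})$ and $\varepsilon=\sqrt{q/m}\le1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
We truncate the weights $\bw^\circ$, show that their error concentrates, and then correct their sum on each vertex.

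\emph{Step 1: truncation.} Let $x_*=h_1/\varepsilon^2$, so that $2L\kappa_nx_*=\sigma^2/q$. By Lemma~\ref{lem:string}(ii) and Markov's inequality, $\int_{\{x>x_*\}}p_j\ud F\le\varepsilon^2$. Let $\tilde p_j$ be $p_j\mathbf 1_{[0,x_*]}$, normalized to have integral one. Lemma~\ref{lem:weights} applies with $\zeta=(1-\varepsilon^2)^{-1}$. Let $\bw$ be the resulting function, and put $A=\zeta^2W$ and $c_{v,i}=w_v(R_{v,i})$. Define
\[
X=\sum_{v,i}c_{v,i}\bK^{1/2}\be_v\otimes\psi(t_{v,i}),\qquad Y=\sigma^2\sum_{v,i}c_{v,i}^2,\qquad \bd=\ba-\sum_{v,i}c_{v,i}\be_v .
\]
Then $Q(\bc)^2=Y+\|X\|^2$. Lemma~\ref{lem:weights} gives $\E\bd=\mathbf 0$, $\E Y+\|\E X\|^2\le A$ and $\sigma^2c_{v,i}^2\le A/m$.

\emph{Step 2: concentration.} By \eqref{eq:min}, a summand of $X$ has squared norm at most $2L\kappa_nR_{v,i}c_{v,i}^2$. This is at most $A/(mq)$, since $c_{v,i}=0$ when $R_{v,i}>x_*$. By \eqref{eq:w2}, the expected squared norms sum to at most $A/m$. We can therefore apply \eqref{eq:bern} to $X-\E X$ with $B=2\sqrt{A/(mq)}$ and $s^2=A/m$.

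The summands of $Y$ lie in $[0,A/m]$, and $\E Y\le A$. We apply \eqref{eq:bern} to $Y-\E Y$ with $B=A/m$ and $s^2=A^2/m$. The same two facts let us apply it to $\sigma\bd$ with $B=2\sqrt{A/m}$ and $s^2=A$. With probability at least $1-6e^{-q}$, we obtain
\begin{align}
\|X-\E X\|&\le\big(\sqrt2+\tfrac43\big)\varepsilon\sqrt A,\label{eq:X}\\
|Y-\E Y|&\le\big(\sqrt2\,\varepsilon+\tfrac23\varepsilon^2\big)A,\label{eq:Y}\\
\sigma\|\bd\|&\le\big(\sqrt2+\tfrac43\varepsilon\big)\sqrt{qA}.\label{eq:d}
\end{align}
By the triangle inequality, \eqref{eq:X}, \eqref{eq:Y} and $\sqrt{1+x}\le1+x/2$,
\begin{equation}\label{eq:Qc}
Q(\bc)\le(Y+\|\E X\|^2)^{1/2}+\|X-\E X\|\le\big(1+3.5\,\varepsilon+\tfrac13\varepsilon^2\big)\sqrt A .
\end{equation}

\emph{Step 3: correction.} Let $N_v$ be the number of indices $i$ with $R_{v,i}\le2h_1$. Markov's inequality gives $\int_{[0,2h_1]}p_1\ud F\ge1/2$, and \eqref{eq:V} gives $p_1\le M_0/m$. Hence $\E N_v=M_0F(2h_1)\ge m/2$. We use the Chernoff bound $\mathbb P(N_v\le\E N_v/2)\le\exp(-\E N_v/8)$. It shows that $N_v\ge m/4$ for all $v\in\calU$, with probability at least $1-ne^{-m/16}$.

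On the intersection of this event with that of Step~2, let $c'_{v,i}=d_v/N_v$ if $R_{v,i}\le2h_1$, and $c'_{v,i}=0$ otherwise. At the samples used, $\|\psi(t_{v,i})\|^2\le4Lh_1$. Thus \eqref{eq:Qcrude} and \eqref{eq:m} give
\[
Q(\bc')^2\le\sum_vd_v^2\Big(\frac{4\sigma^2}m+4L\kappa_nh_1\Big)=\frac{6\sigma^2\|\bd\|^2}m .
\]
By \eqref{eq:d}, $Q(\bc')\le(3.5\,\varepsilon+3.3\,\varepsilon^2)\sqrt A$.

The array $\bc+\bc'$ satisfies the constraint of Lemma~\ref{lem:var}(i). Using \eqref{eq:Qc} and $\varepsilon\le1/4$, we conclude that
\[
\sqrt{\eta(t_0)}\le Q(\bc)+Q(\bc')\le(1+7\varepsilon+4\varepsilon^2)\sqrt A\le\frac{1+8\varepsilon}{1-\varepsilon^2}\sqrt W\le(1+9\varepsilon)\sqrt W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $Y^\circ=\sigma^2\sum_{v,i}w_v^\circ(R_{v,i})^2$. For $b=\sigma^2/\kappa_n$, we have $2Lh_1/b=1/m$. Lemma~\ref{lem:lower} becomes
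\begin{equation}\label{eq:lowerY}
\eta(t_0)\ge(1-1/m)W-(Y^\circ-\E Y^\circ).
\end{equation}
By Lemma~\ref{lem:weights} with $\zeta=1$, the summands of $Y^\circ$ lie in $[0,W/m]$ and $\E Y^\circ\le W$. As in \eqref{eq:Y}, we have $Y^\circ-\E Y^\circ\le(\sqrt2\,\varepsilon+\frac23\varepsilon^2)W$ with probability at least $1-2e^{-q}$. The claim follows from $1/m\le\varepsilon^2$ and $\sqrt2\,\varepsilon+\frac53\varepsilon^2\le2\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
By choosing $c_1$ and $c_2$ small, we may assume that $M_0$ is large, since otherwise the ranges of $q$ are empty. Here $F(x)=\theta x^D$ on $[0,r_0]$. Lemma~\ref{lem:power} gives, uniformly in $j$,
\begin{equation}\label{eq:asym}
h_j\asymp V_j\asymp M_0^{-\nu},\qquad m\asymp M_0^\nu,\qquad W=(1+O(M_0^{-\nu}))\,C^\star M_0^{-\nu}.
\end{equation}
The constants depend only on $D,\theta,r_0,L,\sigma,\kappa_1$ and $\kappa_n$. Parts (i) and (ii) now follow from \eqref{eq:excess} and Theorem~\ref{thm:general}, since $e^{-m/16}\le e^{-q}$.

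For (iii), constants may also depend on $\bK$ and $\bk$. In view of \eqref{eq:lowerY}, we bound from below the probability that $Y^\circ$ is small. Write $Y^\circ=\sum_{i=1}^{M_0}Z_i$, where $Z_i=\sigma^2\sum_vw_v^\circ(R_{v,i})^2$. These variables are independent and identically distributed. By Lemma~\ref{lem:weights},
\[
0\le Z_i\le nW/m\lesssim M_0^{-2\nu},\qquad \E Z_i\le W/M_0\lesssim M_0^{-1-\nu}.
\]
By Lemma~\ref{lem:string}(i), $g_j\ge1/2$ on $[0,h_n/2]$ for all $j$. On this interval, \eqref{eq:V} and \eqref{eq:asym} give $\sigma^2\|\bw^\circ\|^2\gtrsim M_0^{-2\nu}$. Since $F(h_n/2)\asymp M_0^{-D\nu}=M_0^{\nu-1}$,
\[
\E Z_i^2\ge\sigma^4\sum_v\int(w_v^\circ)^4\ud F\ge\frac{\sigma^4}n\int\|\bw^\circ\|^4\ud F\gtrsim M_0^{-1-3\nu}.
\]
As $\nu<1$, the square of $\E Z_i$ has smaller order. Hence $\var(Z_i)\gtrsim M_0^{-1-3\nu}$.

Split the indices into $J=\lfloor q/2\rfloor\ge q/4$ blocks, each of size at least $M_0/(2J)$. The sum over each block has standard deviation $s\gtrsim(M_0^{-3\nu}/J)^{1/2}$. The Berry--Esseen theorem \cite[Section~XVI.5]{Feller} states that, if the centered summands are bounded by $B$, the distribution function of the standardized sum is within $3B/s$ of the standard normal one. Here $3B/s\lesssim(JM_0^{-\nu})^{1/2}$, which is below $0.05$ when $c_2$ is small. A standard normal variable is below $-1/2$ with probability greater than $0.3$. Each block sum therefore lies at least half a standard deviation below its mean with probability at least $1/4$.

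By independence, this happens in all blocks with probability at least $4^{-J}\ge e^{-q}$. On that event, $\E Y^\circ-Y^\circ\ge c_3\sqrt q\,M_0^{-3\nu/2}$, where $c_3>0$ does not depend on $c_2$. By \eqref{eq:lowerY} and \eqref{eq:asym},
\[
\eta(t_0)\ge C^\star M_0^{-\nu}-O(M_0^{-2\nu})+c_3\sqrt q\,M_0^{-3\nu/2}.
\]
For large $M_0$, the middle term is at most half of the last one in absolute value. This proves (iii) once $c_2\le c_3/(2C^\star)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:trace}}\label{app:trace}

\begin{proof}
By \eqref{eq:split}, $\bC_{\by}-\bC_\infty$ is the posterior covariance operator of $\bar f$. It is positive semi-definite, so its trace norm equals its trace $\int_{\calT_0}\eta\ud\tau$. Put $\delta=M_0^{-\nu}$. Below, Appendix~\ref{app:var} is used with a general point $t$ in place of $t_0$.

The upper bound follows the usual analysis of local averages \cite[Chapter~5]{Gyorfi}. Let $\pi(t)$ be the $\tau$-measure of the closed ball of radius $\delta$ around $t$, and let $N_v$ count the samples of $v$ in this ball. If $N_v\ge1$, spread the weight $a_v$ evenly over these samples. Otherwise, place it on the first sample of $v$. By Lemma~\ref{lem:var}(i), \eqref{eq:Qcrude} and \eqref{eq:min},
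\[
\eta(t)\le\sum_va_v^2\Big(2L\kappa_n\delta+\frac{2\sigma^2+2L\kappa_n\Delta}{N_v+1}\Big).
\]
Since $N_v$ is binomial, $\E[1/(N_v+1)]\le1/(M_0\pi(t))$. Partition $\calT$ into $O(\delta^{-D})$ cells of diameter at most $\delta$. On each cell, $\pi(t)$ is at least the measure of the cell, so $\int\pi^{-1}\ud\tau\lesssim\delta^{-D}$. Therefore, uniformly over $\KL$,
\[
\E\int_{\calT_0}\eta\ud\tau\lesssim\delta+\frac1{M_0\delta^D}=2M_0^{-\nu}.
\]

For the lower bound, take $\kT(s,t)=\exp(-L\|s-t\|_2)$, which lies in $\KL$. Its Fourier transform at frequency $\lambda\in\R^D$ is proportional to $(L^2+\|\lambda\|_2^2)^{-(D+1)/2}$. Its reproducing kernel Hilbert space $\calH$ on $\R^D$ is thus the Sobolev space of order $(D+1)/2$, with an equivalent norm \cite[Corollary~10.13]{Wendland}. We use the feature map $\phi(s)=\kT(\cdot,s)$.

Fix a smooth, compactly supported $\chi$ with $\chi(0)=1$, and let $\chi_t=\chi((\cdot-t)/\delta)$. Scaling gives $\|\chi_t\|_{\calH}^2\lesssim\delta^{-1}=M_0^\nu$ and $M_0\int\chi_t^2\ud\tau\lesssim M_0\delta^D=M_0^\nu$, uniformly in $t$. For $x>0$, apply Lemma~\ref{lem:var}(ii) with $\xi_j=x\alpha_j\chi_t$ and take expectations. This gives
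\[
\E\,\eta(t)\ge\|\ba\|^2\big(2x-Cx^2M_0^\nu\big),
\]
where $C$ does not depend on $t$ or $M_0$. Choosing $x=M_0^{-\nu}/C$ and integrating over $\calT_0$ completes the proof.
\end{proof}

\end{document}
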